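# RECOVERING THE SYMBOLIC CHAINS OF A TIED QUANTIZED FAMILY IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

SUMMARY – *We consider tied quantized chains whose symbolic chains are independent, stationary and ergodic, and whose values are independent given the symbols. The regions, their number and all the laws are unknown, and distinct symbols are assumed to have distinct context laws. We ask for a decoder whose output on the whole sample has asymptotically the same law, in total variation, as the true symbolic chains. For a Borel-parametrized class of candidate regions closed under complements, we prove that one decoder achieves this for every such family if and only if the class has no infinite star tree. No Markov or mixing hypothesis is used. Intervals satisfy the criterion. Under these assumptions, any test based on the true symbolic chains of the speech sonority can therefore be run on unlabelled data with the same limiting error probabilities, although decoding errors cannot be eliminated. Half-planes do not satisfy the criterion.*

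KEYWORDS – Ergodic chains, Speech sonority, Star trees, Tied quantized chains, Total variation, Universal decoding

## 1. INTRODUCTION

The sonority is an index with values in $[0,1]$ that measures how regular the speech signal is at each instant. Galves *et al.* [2002] proposed it in order to compare the rhythm of languages without the hand labelling used by Ramus *et al.* [1999].

Cassandro *et al.* [2007] describe it by a family of tied quantized chains. All languages share a partition of $[0,1]$ into intervals and a distribution on each interval. Each language has its own symbolic chain, which records the interval visited. These authors estimate a cut-point consistently, for arbitrary stationary ergodic chains. Their purpose is that linguistic questions, above all the existence of rhythmic classes, should then be settled from the symbolic chains.

This programme has a gap, because the symbolic chains are never observed. With estimated cut-points some symbols are wrong, and one wrong symbol may create a word that the language never produces. Neither consistency nor a bounded number of errors guarantees that a test behaves on the decoded chains as it would on the true ones. That guarantee, for all tests at once, means that the laws of the two entire samples are close in total variation. One might expect this to be out of reach, since for general ergodic chains not even the frequency of a symbol can be estimated at a prescribed rate.

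We show that it can be achieved when the values are independent given the symbols and distinct symbols have distinct context laws. We also determine exactly for which shapes of regions, in an arbitrary Polish feature space, it can be achieved for all such families. The only obstruction is a combinatorial object from the theory of active learning, the infinite star tree. Cut-points on one acoustic index are free of it, whereas straight boundaries in a plane of two indices are not.

Section 2 states the two main theorems, and Section 3 describes the decoder. Section 4 applies the results to the sonority and shows that conditional independence cannot simply be dropped. Section 5 discusses earlier work and the limits of the results. The proofs are collected in the appendix.

## 2. FAITHFUL DECODING OF TIED QUANTIZED CHAINS

Let $\mathcal L$ be a finite nonempty set of languages. For $l\in\mathcal L$, let $(X^l_t)_{t\in\mathbf Z}$ be a stationary ergodic chain on $\mathcal A=\{0,\dots,N\}$. The chains of different languages are independent. Let $I_0,\dots,I_N$ be a Borel partition of a Polish space $E$, and let $\pi_j$ be a probability measure with $\pi_j(I_j)=1$. We observe variables $S^l_t\in I_{X^l_t}$.

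Cassandro *et al.* [2007] tie the languages by the condition

$$\mathbb P\{S^l_t\in B\mid X^l_t=j\}=\pi_j(B).\tag{1}$$

We use the stronger form that is usual for quantized chains (see [Bühlmann, 1999]).

ASSUMPTION 1. *Given all the symbolic chains, the variables $S^l_t$ are independent, with laws $\pi_{X^l_t}$.*

A *site* is a pair $v=(l,t)$, and we write $X_v$ and $S_v$. The *context* of $v$ is $Z_v=(l,(X^l_{t+i})_{i\neq0})$. Put

$$p^l(j)=\mathbb P\{X_0^l=j\},\qquad p_j=\frac1{|\mathcal L|}\sum_lp^l(j),\qquad \mu=\sum_jp_j\pi_j .$$

Let $\nu_j$ be the law of $Z_{(l,0)}$ given $X^l_0=j$, when $l$ is drawn uniformly.

ASSUMPTION 2. *All the $p_j$ are positive, and the context laws $\nu_0,\dots,\nu_N$ are distinct.*

This says that no symbol is redundant. If $\nu_i=\nu_j$, the choice between $i$ and $j$ is an independent coin toss. The two regions can then be merged, keeping Assumption 1 and the law of the data. The context laws are distinct, for instance, when no two of the vectors $(p^l(j))_{l\in\mathcal L}$ are proportional. They may also be distinct with a single language.

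The statistician knows only a class $\mathcal C=\{C_\theta:\theta\in\Theta\}$ of candidate regions. Throughout, $\Theta$ is Polish, the set $\{(\theta,x):x\in C_\theta\}$ is Borel, and $\mathcal C$ is closed under complements.

ASSUMPTION 3. *For every $j$, $\inf_{C\in\mathcal C}\mu(C\triangle I_j)=0$.*

We call a family *admissible* if it satisfies Assumptions 1–3.

Let $V_T=\mathcal L\times\{1,\dots,T\}$ and $n=|V_T|$. We also write $X$ for the labelling $(X_v)_{v\in V_T}$. A *decoder* is a sequence of possibly randomized, universally measurable maps that turn $(S_v)_{v\in V_T}$ into a labelling $\widehat X:V_T\to\mathbf N$. Let $d$ be the Hamming distance. Let $d_{TV}\in[0,1]$ be the total variation distance between the laws of two random objects.

The names of the symbols are in general not identifiable. We therefore write $[x]$ for the partition of $V_T$ induced by a labelling $x$. A decoder is *faithful* for a family if

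$$d_{TV}([\widehat X],[X])\longrightarrow0\qquad(T\to\infty).$$

For $y\in\{0,1\}^k$, let $y^{(i)}$ be $y$ with its $i$-th coordinate flipped. Following Hanneke *et al.* [2024], an *infinite star tree* for $\mathcal C$ is a rooted tree with the following properties.

- Each node at depth $k\ge1$ carries points $x\in E^k$ and a *centre* $y\in\{0,1\}^k$. The root has depth 1.
- Such a node has $k$ children, and the edge to the $i$-th child gives the points $x$ the labels $y^{(i)}$.
- The labels along any finite path from the root agree with the indicator of some $C\in\mathcal C$.

THEOREM 1. *Suppose that $\mathcal C$ has no infinite star tree. Then there is a decoder that is faithful for every admissible family. More precisely, let $\widehat X^\circ$ be its output, with the symbols renamed so as to minimize the distance to $X$. For every admissible family,*

$$d_{TV}(\widehat X^\circ,X)\longrightarrow0 .$$

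*Moreover, $d(\widehat X^\circ,X)$ is bounded in probability, and $\widehat X$ uses exactly $N+1$ symbols with probability tending to one.*

THEOREM 2. *Suppose that $\mathcal C$ has an infinite star tree. Then for every decoder there is an admissible family with two regions such that*

$$\limsup_{T\to\infty}d_{TV}([\widehat X],[X])=1 .$$

## 3. THE DECODER

A *rule* of arity $k$ is a universally measurable map $g:E^k\times\{0,1\}^k\to\{1,\dots,k\}$. At $x\in E^k$ it *forbids* the patterns $y^{(g(x,y))}$, for $y\in\{0,1\}^k$. It is *valid* for a set $I$ if, for $\mu^{\otimes k}$-almost every $x$, the pattern $(\mathbf 1_I(x_i))_{i\le k}$ is not forbidden at $x$. Lemma 1 below provides a countable list of rules, each built from finitely many observations, that almost surely contains a valid rule for each region.

A *model* is a finite sequence $(g_0,\dots,g_{K-1})$ of rules from this list. For a finite set $U$ of sites, let $H(U)$ be the set of $z\in\{0,\dots,K-1\}^U$ with the following property. For each $a$ and each tuple $(v_i)$ of distinct sites of $U$, the rule $g_a$ does not forbid $(\mathbf 1\{z_{v_i}=a\})_i$ at $(S_{v_i})_i$.

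Enumerate the models, with repetitions, so that model $m$ has total arity at most $m$ and is built from observations in $V_m$. Let $K_m$ be its number of rules. Put $U_m=V_T\setminus V_m$, and let $H_m$ be the set $H(U_m)$ for this model.

Fix a countable algebra $\{B_1,B_2,\dots\}$ that generates the Borel sets. Enumerate as $\phi_1,\phi_2,\dots$ the indicators of the cylinder events, over this algebra, of the observed context $(l,(S^l_{t+i})_{i\ne0})$. Allowing repetitions, we may suppose that $\phi_q$ involves only $|i|\le q$. Let $\phi_{q,v}$ be its value at $v=(l,t)$, set to $0$ unless $q<t\le T-q$. Then $\Phi_v=(2^{-q}\phi_{q,v})_{q\ge1}$ lies in the unit ball of $\ell^2$.

*Step 1: a first labelling.* Minimize

$$Q(z)+K_mT^{7/8}+mT^{3/4},\qquad\text{where}\quad Q(z)=\min_{(\mathbf c_a)}\sum_{v\in U_m}\|\Phi_v-\mathbf c_{z_v}\|^2,\tag{2}$$

over $m\le\log T$ and $z\in H_m$. From now on $(m,\widetilde X)$ denotes a minimizer.

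*Step 2: the initial sites.* Let $w=\lfloor\log\log T\rfloor$, and partition $E$ into the atoms generated by $B_1,\dots,B_w$. For $v\in V_m$, let $\widetilde X_v$ be the most frequent value of $\widetilde X_u$ among the $u\in U_m$ such that $S_u$ lies in the atom of $S_v$.

*Step 3: resampling.* For a labelling $x$ of $V_T$, the *window* of $v=(l,t)$ is $W^x_v=(l,(x_{(l,t+i)})_{0<|i|\le w})$, with blanks outside $V_T$. Let $M^x(W,j)$ count the sites with window $W$ and symbol $j$. Let $\widehat p^{\,x}_j$ be the frequency of $j$ in $x$. Set

$$\widehat\eta^{\,x}_v(j)=\frac{M^x(W^x_v,j)+\sqrt T}{\sum_i\big(M^x(W^x_v,i)+\sqrt T\big)},\qquad \widehat f^{\,x}_v(j)=\frac{\widehat\eta^{\,x}_v(j)}{\widehat p^{\,x}_j}.$$

A labelling $z$ is a *candidate* if it equals $\widetilde X$ on $V_m$, satisfies $d(z,\widetilde X)\le\log^2T$, and restricts on $U_m$ to an element of $H_m$ after some permutation of the symbols. The output $\widehat X$ is a random candidate, drawn with probability proportional to

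$$\prod_{v\in V_T}\widehat f^{\,\widetilde X}_v(z_v).\tag{3}$$

If a step is undefined, the output is a constant labelling.

Step 3 is what gives faithfulness. Essentially only boundedly many sites are in doubt, and they are placed at random in the sample. Resampling them with the weights (3) satisfies an approximate detailed balance relation for the unknown law of $X$. Because their number is bounded, the conditional probabilities need only be estimated consistently, at no particular rate.

## 4. APPLICATION TO THE SPEECH SONORITY

PROPOSITION 1. *The class of intervals of $[0,1]$ and their complements has no infinite star tree. The class of half-planes of $\mathbf R^2$ has one, in which each infinite branch is realized by a half-plane.*

COROLLARY 1. *Let $E=[0,1]$. There is one decoder with the following property. For every family that satisfies Assumptions 1 and 2, and whose regions are the consecutive intervals defined by cut-points $c_1<\dots<c_N$,*

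$$\sup_{0\le\varphi\le1}\big|\mathbb E\varphi(\widehat X)-\mathbb E\varphi(X)\big|\longrightarrow0 .$$

The decoder is not given $N$, and the $\pi_j$ may have atoms or gaps. The supremum runs over all functions of the whole sample. Hence any test for rhythmic classes, confidence set or context tree selection has the same limiting error probabilities on $\widehat X$ as on $X$.

Conversely, the sonority is obtained from $X$ by a kernel that depends only on the $\pi_j$. So fix the $\pi_j$ and any finite set of laws for the symbolic chains satisfying Assumption 2. The Le Cam distance between observing the sonority and observing the symbols then tends to zero, and the passage from sonority to symbols uses no knowledge of the family.

With two acoustic indices and one straight boundary, Theorem 2 and Proposition 1 show that no such decoder exists. The next result shows that Corollary 1 cannot be strengthened to exact recovery, and that it fails under (1) alone.

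PROPOSITION 2. *Let $E=[0,1]$ and $\mathcal L=\{l,l'\}$. Consider families with one cut-point and $p^l(1)\ne p^{l'}(1)$. For every decoder:*

*(a) there is such a family, satisfying Assumptions 1 and 2, for which $\limsup_T\mathbb P\{\widehat X\ne X\}>0$;*

*(b) there is such a family of independent stationary ergodic processes, satisfying (1) in place of Assumption 1, for which $\limsup_T d_{TV}(\widehat X,X)>0$.*

## 5. DISCUSSION

Cassandro *et al.* [2007] expected that finding the number of regions would require a likelihood, and hence further conditions on the law of the process. Under Assumption 1, no condition on the memory of the symbolic chains is needed, either for that purpose or for faithful decoding. Bühlmann [1999] assumes conditional independence together with a Markov property. Nobre [2008] fits variable length Markov chains to the quantized sonority in order to examine whether the symbols carry all the relevant information.

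The closest results on decoding concern Markov chains. Sanders *et al.* [2020] recover the clusters of a block Markov chain, and van Vuren *et al.* [2024] estimate their number. For nonparametric hidden Markov models, where the emission laws may overlap, Lehéricy [2019] estimates the order and Gassiat *et al.* [2023] study the clustering risk. Bounded location errors are classical in change-point problems [Dümbgen, 1991]. These works control errors or parameters. We know of no earlier result on the law of the entire decoded sample for arbitrary ergodic chains, and none that characterizes when this law can be made correct.

Several of our tools are borrowed.

- Turning an infinite game into a rule that forbids patterns, and proving lower bounds along a random branch, are methods of Bousquet *et al.* [2021].
- Star trees are due to Hanneke *et al.* [2024]. Trying every labelling of a few observations is a device also used by Hanneke and Moran [2026].
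- Lemma 2(ii) adapts a bound of Hanneke and Yang [2015]. The Fano argument in Theorem 2 is in the spirit of Massart and Nédélec [2006].
- Using the context as a noisy label recalls co-training [Blum, Mitchell, 1998].
- The weight (3) is a pseudo-likelihood [Besag, 1975], built from two-sided counts as in Weissman *et al.* [2005].
- It is well known that posterior sampling reproduces a known prior (see, for instance, [Blau, Michaeli, 2018]). Here the law is unknown and cannot in general be learned in total variation.

The convergence in Theorem 1 holds for each fixed family. We claim no uniformity, rate or computational efficiency, and we analyse no data. Faithful decoding transfers what can be done with the true symbols and nothing more. In particular, deciding whether two arbitrary ergodic chains have the same law remains impossible [Ryabko, 2019]. The chains built for Theorem 2 have zero entropy, so that theorem says nothing about smaller classes such as Markov chains. Finally, real sonority appears to be correlated within vocalic and consonantal intervals. It remains open how much of this correlation, between Assumption 1 and the example of Proposition 2(b), is compatible with faithful decoding.

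## PROOFS

Probability spaces are completed, and "w.h.p." means with probability tending to one. Constants denoted by $C$ may depend on the family. Under Assumption 1, the process $(X^l,S^l)$ is ergodic, being a factor of the product of $X^l$ with an i.i.d. sequence.

LEMMA 1. *Suppose that $\mathcal C$ has no infinite star tree. There is a countable list of rules, each with a fixed arity and built from the observations at a fixed finite set of sites, with the following property. For every admissible family, almost surely each $I_j$ has a valid rule in the list.*

*Proof of Lemma 1.* Consider the following game. In round $k$, player A chooses $(x_k,y_k)\in E^k\times\{0,1\}^k$, and player B answers $i_k\le k$. Player B wins as soon as no set in $\mathcal C$ gives $x_1,\dots,x_k$ the labels $y_1^{(i_1)},\dots,y_k^{(i_k)}$. A winning strategy for A is an infinite star tree. By the Gale–Stewart theorem, B therefore has a winning strategy.

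We use Theorem B.1 of Bousquet *et al.* [2021]: if A moves in Polish spaces, B moves in countable sets, and the winning set of B is finitely decidable and coanalytic, then the winning strategy can be chosen universally measurable. Here the winning set is a countable union of complements of projections of Borel sets, so the theorem applies.

Consider a finite sequence of moves of A whose points are the observations at specified sites with $t\geq 1$. The answer of B in the next round is a rule. Our list consists of all these rules.

Each symbol occurs infinitely often. Draw i.i.d. symbols with law $(p_j)$, and for each of them take the observation at the first unused site bearing that symbol. This extracts from the data an i.i.d. sequence with law $\mu$. Fix $j$. Almost surely, two facts hold.

First, by Assumption 3, on every finite part of this sequence $\mathbf 1_{I_j}$ agrees with the indicator of a set in $\mathcal C$. Second, every rule built from this sequence that is not valid for $I_j$ forbids the true pattern at some tuple of the sequence. Indeed there are countably many such rules, and each can be tried on infinitely many fresh independent tuples.

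If no rule were valid, A could play such a tuple in every round, with the centre that makes B's answer produce the true pattern. By the first fact B would never win, a contradiction. ■

Fix a model of total arity $\kappa$ and a labelling $x\in H(U)$. Let $\mathcal M_r(U)$ be the set of modifications of $x$ on at most $r$ sites whose result lies in $H(U)$. A modification is recorded as the set of changed sites together with their new symbols. Let $D_r(U)$ be the set of sites changed by at least one of them. Note that restriction maps $H(U)$ into $H(U')$ for $U'\subset U$.

LEMMA 2. *(i) $|H(U)|\le(|U|+1)^\kappa$.*

*(ii) $|D_r(U)|\le\kappa r$ and $|\mathcal M_r(U)|\le(\kappa r+1)^\kappa$.*

*(iii) The number of $u\in U$ with $\mathcal M_r(U\setminus\{u\})\ne\mathcal M_r(U)$ is bounded in terms of $\kappa$ and $r$ only.*

*Proof of Lemma 2.* (i) If $g_a$ has arity $k_a$, the sets $\{z=a\}$ shatter no $k_a$ sites. Apply Sauer's lemma for each $a$.

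(ii) Fix $a$. For the $z\in H(U)$ with $d(z,x)\le r$, consider the sets $\{z=a\}\triangle\{x=a\}$. Take a minimal subfamily with the same union. Each member contains a site that belongs to no other member.

If there were $k_a$ members or more, then on $k_a$ such sites we would see all the patterns $y^{(i)}$, where $y$ is the pattern of $x$. One of these is forbidden. Hence the union has at most $k_ar$ sites. Summing over $a$ gives the first bound, and (i) applied to $D_r(U)$ gives the second.

(iii) If $u\notin D_r(U)$, then $\mathcal M_r(U)\subset\mathcal M_r(U\setminus\{u\})$. When the inclusion is strict, choose $\beta_u$ in the difference. It creates a forbidden pattern at some tuple of $U$, and every such tuple contains $u$. A given modification is therefore chosen for at most $\kappa$ sites $u$.

Let $U'$ be a uniformly random subset of $U$. With probability at least $2^{-r-1}$, it contains the sites changed by $\beta_u$ and omits $u$. In that case $\beta_u\in\mathcal M_r(U')$. By (ii), there are at most $2^{r+1}(\kappa r+1)^\kappa$ distinct $\beta_u$. ■

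We shall use exchangeability in the following form. Let $U_{m,j}=\{v\in U_m:X_v=j\}$. Given the symbolic chains and the observations in $V_m$, we may write

$$S_v=S'_{\tau(v)}\qquad(v\in U_m).\tag{4}$$

Here $S'$ is a conditional copy of $S$, and $\tau$ is an independent uniform permutation preserving each $U_{m,j}$. Once $S'$ is also fixed, $H_m=\{z'\circ\tau:z'\in H'\}$ for a fixed set $H'$.

Let $\theta^m_j$ be the mean of $\Phi_v$ over $U_{m,j}$. By the ergodic theorem it converges almost surely, uniformly in $m\le\log T$, to a constant $\theta_j$. This vector determines the law of the observed context given the symbol $j$, and hence determines $\nu_j$. Thus there is $\Delta>0$ such that the $\theta_j$ are at mutual distance at least $2\Delta$.

LEMMA 3. *W.h.p., for all $m\le\log T$, all $z\in H_m$ and all sets $B_{ja}=\{v\in U_{m,j}:z_v=a\}$,*

$$\Big\|\sum_{v\in B_{ja}}(\Phi_v-\theta^m_j)\Big\|\le C\sqrt{|B_{ja}|\,m\log T}.$$

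*Proof of Lemma 3.* Fix $m$ and use (4), leaving only $\tau$ random. Each set in question has the form $B=\tau^{-1}(B')$, for one of at most $(N+1)m(n+1)^m$ fixed sets $B'$, each contained in some $U_{m,j}$.

Fix $B'$, put $b=|B'|$, and fix $q$. Split $U_{m,j}$ into classes $J_0,\dots,J_q$ according to $t$ modulo $q+1$, ignoring empty classes. Let $\bar\phi$ and $\bar\phi_i$ be the means of $\phi_{q,v}$ over $U_{m,j}$ and over $J_i$. Then

$$\sum_{v\in B}(\phi_{q,v}-\bar\phi)=\sum_i\sum_{v\in B\cap J_i}(\phi_{q,v}-\bar\phi_i)+\sum_i\bar\phi_i\Big(|B\cap J_i|-\frac{b|J_i|}{|U_{m,j}|}\Big).$$

The variable $|B\cap J_i|$ is hypergeometric. Given $\tau$ outside $J_i$, the values $\phi_{q,v}$ for $v\in J_i$ are fixed, and $B\cap J_i$ is a uniform subset of $J_i$ of a fixed size at most $b$.

Hoeffding's [1963] inequality for sampling without replacement thus applies to each of the $2(q+1)$ terms. For $h\ge1$, each exceeds $\sqrt{b(h+q)}$ in modulus with probability at most $2e^{-2(h+q)}$. Summing over $q$ with the weights $2^{-q}$, the norm is at most $C\sqrt{bh}$, except with probability $Ce^{-2h}$. Take $h=m\log(n+1)$ and sum over $B'$ and $m$. ■

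A bijection $\psi:\{0,\dots,K_m-1\}\to\mathcal A$ is *valid* for model $m$ if each $g_a$ is valid for $I_{\psi(a)}$. In that case $X|_{U_m}\in\psi\circ H_m$ almost surely, since $\pi_j\ll\mu$. Let $m^*$ be the first model that has a valid bijection. It is almost surely finite by Lemma 1. The event $\{m^*=m\}$ depends only on the observations in $V_m$.

LEMMA 4. *The following statements hold w.h.p.*

*(i) Step 1 selects $m^*$.*

*(ii) For some valid $\psi$, the labelling $\psi\circ\widetilde X$ equals $X$ on $V_{m^*}$, and $d(\psi\circ\widetilde X,X)\le Cm^*\log T$.*

*(iii) For every invalid bijection $\psi'$, all elements of $\psi'\circ H_{m^*}$ are at distance at least $\sqrt T$ from $X$.*

*Proof of Lemma 4.* It suffices to argue on the event that $m^*$ has a given value. Distances are taken on $U_m$ until the last paragraph.

Consider one of the finitely many pairs $(m,\psi')$ with $m\le m^*$ and $\psi'$ an invalid bijection. Some rule of the model forbids the true pattern with positive probability under some product $\pi_{j_1}\otimes\dots\otimes\pi_{j_k}$. The number of disjoint tuples of sites of $U_m$ that can be formed with these symbols is of order $T$. By Assumption 1, w.h.p. the true pattern is forbidden at a positive fraction of them. Hence, for some $\delta>0$ depending on the rules, w.h.p.

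$$d(\psi'\circ z,X)\ge\delta T\qquad\text{for all }z\in H_m.\tag{5}$$

This proves (iii).

In (2), write $\Phi_v-\mathbf c_a=(\Phi_v-\theta^m_j)+(\theta^m_j-\mathbf c_a)$ for $v\in B_{ja}$, and expand. The centres may be restricted to the unit ball, so Lemma 3 bounds the cross terms by $O(\sqrt T\log^2T)$. The sum $\sum_{U_m}\|\Phi_v-\theta^m_{X_v}\|^2$ is a minimum over centres, so it varies by $O(\log T)$ with $m$. There is thus a number $Q^*$ such that, uniformly in $m$ and $z$,

$$Q(z)=Q^*+R(z)+O(\sqrt T\log^2T),\qquad R(z)=\min_{(\mathbf c_a)}\sum_{j,a}|B_{ja}|\,\|\theta^m_j-\mathbf c_a\|^2 .$$

Sending each $a$ to the index of the $\theta^m_j$ nearest to $\mathbf c_a$ shows that, for large $T$,

$$R(z)\ge\frac{\Delta^2}{4}\min_\psi d(\psi\circ z,X),$$

where $\psi$ ranges over all maps into $\mathcal A$.

Model $m^*$ contains a labelling with $R=0$. The penalties in (2) therefore exclude $K_m>N+1$, and they exclude $m>m^*$ when $K_m=N+1$. They also force $R(\widetilde X)=o(T)$, so that $d(\psi\circ\widetilde X,X)=o(T)$ for some $\psi$. Every symbol has positive frequency, so $\psi$ is onto, and hence a bijection. By (5) it is valid, and so $m=m^*$.

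Rename the symbols so that $\psi$ is the identity, and put $D=d(\widetilde X,X)$. Since $D=o(T)$, the centroids $\mathbf c_a$ of $\widetilde X$ tend to $\theta_a$. We have $Q(\widetilde X)\le Q(X)\le\sum_v\|\Phi_v-\mathbf c_{X_v}\|^2$. With Lemma 3, this gives

$$0\ge\sum_{j\ne a}\sum_{v\in B_{ja}}\big(\|\Phi_v-\mathbf c_a\|^2-\|\Phi_v-\mathbf c_j\|^2\big)\ge\Delta^2D-C\sqrt{Dm\log T}.$$

Thus $D\le Cm\log T$.

Finally, let $v\in V_m$, and let $A_T$ be the atom of $S_v$ in Step 2. There are at most $\log T$ atoms, so $\mu(A_T)\ge T^{-1/4}$ w.h.p. By martingale convergence, $p_j\pi_j(A_T)/\mu(A_T)\to\mathbf 1\{X_v=j\}$ almost surely. The number of votes for $j$ is $|U_{m,j}|\pi_j(A_T)+O_{\mathbb P}(\sqrt T)$. The majority is therefore $X_v$ w.h.p. ■

We now introduce the true conditional probabilities

$$\eta_v(j)=\mathbb P\{X_v=j\mid Z_v\},\qquad f_v(j)=\eta_v(j)/p_j .$$

Since the languages are independent, $\eta_v$ is also the law of $X_v$ given the symbols at all other sites. As a function of the context, $f(j)=d\nu_j/d\nu$, where $\nu=\sum_j p_j\nu_j$. We have $\eta_v(X_v)>0$ almost surely, and $\mathbb E[1/\eta_v(X_v)]\le N+1$.

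Define $\eta^L_v$ and $f^L_v$ in the same way, using only the context within distance $L$. By martingale convergence,

$$\varepsilon_L=\max_v\mathbb E\|\eta_v-\eta^L_v\|_1\longrightarrow0 .$$

Write $\widehat\eta_v=\widehat\eta^{\,X}_v$ and $\widehat f_v=\widehat f^{\,X}_v$.

LEMMA 5. *For large $T$ the following hold.*

*(i) If $x\in\mathcal A^{V_T}$, $d(x,X)\le\log^2T$ and $W^x_v=W^X_v$, then $|\log(\widehat\eta^{\,x}_v(j)/\widehat\eta_v(j))|\le T^{-1/3}$.*

*(ii) $n^{-1}\sum_v1/\widehat\eta_v(X_v)\le2(N+1)$.*

*Moreover, (iii) $n^{-1}\sum_v\mathbb E\|\widehat\eta_v-\eta_v\|_2^2\to0$.*

*Proof of Lemma 5.* Changing one symbol changes each count by at most $2w+1$, and the smoothed counts are at least $\sqrt T$. This gives (i).

The number of possible windows is at most a power of $\log T$. The sites with window $W$ contribute at most $(N+1)\sum_i(M^X(W,i)+\sqrt T)$ to the sum in (ii). This gives (ii).

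For (iii), let $e_j$ denote the unit vectors of $\mathbf R^{\mathcal A}$. The unsmoothed frequencies minimize $\sum_v\|F(W^X_v)-e_{X_v}\|_2^2$ over all functions $F$. Smoothing changes this sum by $O(\sqrt T)$ per window, hence by $o(n)$ in all. For fixed $L$ and large $T$, the vector $\eta^L_v$ is a function of the window, except at $O(L)$ boundary sites. Comparing with it and letting $L\to\infty$, we obtain

$$\limsup_T\frac1n\sum_v\Big(\mathbb E\|\widehat\eta_v-e_{X_v}\|_2^2-\mathbb E\|\eta_v-e_{X_v}\|_2^2\Big)\le0 .$$

Let $\eta'_v$ be $\widehat\eta_v$ computed after replacing $X_v$ by $0$. By (i), $\eta'_v-\widehat\eta_v\to0$ uniformly. Since $\eta'_v$ is a function of the other symbols,

$$\mathbb E\|\eta'_v-e_{X_v}\|_2^2-\mathbb E\|\eta_v-e_{X_v}\|_2^2=\mathbb E\|\eta'_v-\eta_v\|_2^2 .$$

This proves (iii). ■

The next lemma is the central step. It says that resampling finitely many randomly placed symbols cannot be detected. Fix $s$, a set $G\subset\mathcal A^s$ and a word $a\in G$. For a tuple $\mathbf v$ of $s$ distinct sites and $b\in G$, put

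$$p_b=\prod_ip_{b_i},\qquad f_{\mathbf v}(b)=\prod_if_{v_i}(b_i),\qquad q_{\mathbf v}(b)=\frac{f_{\mathbf v}(b)}{\sum_{c\in G}f_{\mathbf v}(c)},$$

with $0/0=0$. Let $X^{\mathbf v\to b}$ be $X$ with the word $b$ written at $\mathbf v$.

LEMMA 6. *Uniformly over the functions $F:\mathcal A^{V_T}\to[0,1]$,*

$$\frac1{p_an^s}\sum_{\mathbf v}\sum_{b\in G}\mathbb E\big[\mathbf 1\{X_{\mathbf v}=a\}\,q_{\mathbf v}(b)\,F(X^{\mathbf v\to b})\big]=\mathbb EF(X)+o(1),$$

*where $\mathbf v$ ranges over the tuples of distinct sites of $V_T$.*

*Proof of Lemma 6.* Define $q^L$ from $f^L$. On $\{X_{\mathbf v}=a\}$, the denominator of $q_{\mathbf v}$ is at least $\prod_if_{v_i}(X_{v_i})$. This product is bounded away from zero in probability, uniformly in $\mathbf v$. Replacing $q$ by $q^L$ therefore causes an error that tends to zero as $L\to\infty$, uniformly in $T$ and $F$.

Fix $L$, and discard the $O(n^{s-1})$ tuples having two sites within distance $L$. For a remaining tuple, let $\Psi\in[0,1]$ be a function of the symbols outside $\mathbf v$. Then, for every $c\in G$,

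$$p_c^{-1}\,\mathbb E[\Psi\,\mathbf 1\{X_{\mathbf v}=c\}]=\mathbb E[\Psi f^L_{\mathbf v}(c)]+O(\varepsilon_L).\tag{6}$$

To see this, treat the indicators $\mathbf 1\{X_{v_i}=c_i\}$ one at a time. None of the other factors depends on $X_{v_i}$. So the indicator may be replaced by $\eta_{v_i}(c_i)$ at no cost, and then by $\eta^L_{v_i}(c_i)$ at a cost of at most $\varepsilon_L$.

Both $q^L_{\mathbf v}$ and $F(X^{\mathbf v\to b})$ are functions of the symbols outside $\mathbf v$. We also have the balance relation

$$f^L_{\mathbf v}(a)\,q^L_{\mathbf v}(b)=f^L_{\mathbf v}(b)\,q^L_{\mathbf v}(a).$$

Using (6) with $c=a$ and then with $c=b$ gives

$$p_a^{-1}\,\mathbb E\big[\mathbf 1\{X_{\mathbf v}=a\}q^L_{\mathbf v}(b)F(X^{\mathbf v\to b})\big]=p_b^{-1}\,\mathbb E\big[\mathbf 1\{X_{\mathbf v}=b\}q^L_{\mathbf v}(a)F(X)\big]+O(\varepsilon_L).$$

On the right, the argument of $F$ no longer depends on $\mathbf v$.

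Up to $o(1)$, the average $(p_bn^s)^{-1}\sum_{\mathbf v}\mathbf 1\{X_{\mathbf v}=b\}q^L_{\mathbf v}(a)$ is a polynomial in the empirical frequencies, in each language, of the words of length $2L+1$. By the ergodic theorem it converges in $L^1$ to the constant

$$\int f^L(b)\,q^L(a)\,d\nu^{\otimes s}=\int f^L(a)\,q^L(b)\,d\nu^{\otimes s}.$$

These constants sum over $b\in G$ to $\int f^L(a)\,d\nu^{\otimes s}=1$. Let $T\to\infty$, and then $L\to\infty$. ■

Now fix $m$, put $U=U_m$, and take a model that has a valid bijection. Let $H^*$ be the union of the sets $\psi\circ H(U)$ over the valid $\psi$. We extend its elements to $V_T$ by the values of $X$ on $V_m$.

Each of these at most $(N+1)!$ sets contains $X$. So Lemma 2(ii) and (iii) hold for $H^*$ and $x=X$, with the bounds multiplied by $(N+1)!$. From now on $D_r$ and $\mathcal M_r$ refer to $H^*$.

Let $Y_r$ be drawn from the ball $\{z\in H^*:d(z,X)\le r\}$ with probability proportional to $\prod_{v\in D_r}f_v(z_v)$.

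LEMMA 7. *If $m$ and $r$ are fixed and the rules are deterministic, then $d_{TV}(Y_r,X)\to0$.*

*Proof of Lemma 7.* List $D_r$ in uniformly random order as $\mathbf v=(v_1,\dots,v_s)$. Put $a=X_{\mathbf v}$, and let $G$ be the set of words $z_{\mathbf v}$ for $z$ in the ball. By Lemma 2(ii), the *type* $\omega=(s,a,G)$ takes values in a fixed finite set.

By Assumption 1, the law of $\omega$ given the symbolic chains depends only on the counts $\mathbf n(X)=(|U_{m,j}|)_j$. Call it $\lambda_{\mathbf n(X)}$. Given also $\omega$, the tuple $\mathbf v$ is uniform among the tuples of distinct sites of $U$ that bear the word $a$. Their number is almost surely asymptotic to $p_an^s$. Hence, uniformly over $F$ with values in $[0,1]$,

$$\mathbb EF(Y_r)=\sum_\omega\frac1{p_an^s}\sum_{\mathbf v}\sum_{b\in G}\mathbb E\big[\mathbf 1\{X_{\mathbf v}=a\}\,q_{\mathbf v}(b)\,\lambda_{\mathbf n(X)}(\omega)\,F(X^{\mathbf v\to b})\big]+o(1).$$

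Including the tuples that meet $V_m$ changes this sum by $o(1)$.

Delete a uniformly chosen site with symbol $j$. By Lemma 2(iii), this changes $\mathcal M_r$ with probability $O(1/n_j)$. So $\lambda_{\mathbf n}$ and $\lambda_{\mathbf n-e_j}$ differ by $O(1/n_j)$. We may therefore replace $\mathbf n(X)$ by $\mathbf n(X^{\mathbf v\to b})$ in the display.

Now apply Lemma 6 to the functions $F_\omega(x)=\lambda_{\mathbf n(x)}(\omega)F(x)$. We obtain

$$\mathbb EF(Y_r)=\sum_\omega\mathbb EF_\omega(X)+o(1)=\mathbb EF(X)+o(1).\qquad■$$

*Proof of Theorem 1.* Fix $m$ and work on $\{m^*=m\}$. Step 3 commutes with renaming, so we rename $\widetilde X$ and $\widehat X$ by the bijection of Lemma 4. Put $\rho=\lceil2\log^2T\rceil$ and fix $r$. By Lemma 4, w.h.p. every candidate lies in $H^*$ within distance $\rho$ of $X$. Also, w.h.p. every element of $H^*$ within distance $r$ of $X$ is a candidate.

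*The weights.* Use (4), leaving only $\tau$ random. The $O(\log^2T)$ sites of $D_\rho$ are then drawn uniformly without replacement from the appropriate sets $U_{m,j}$. W.h.p. these sets have size of order $T$. So the sites can be coupled with independent uniform draws, with agreement w.h.p., and w.h.p. they are more than $w$ apart.

The errors of $\widetilde X$ lie in $D_\rho$. Hence w.h.p. $W^{\widetilde X}_v=W^X_v$ for all $v\in D_\rho$. Moreover $\widehat p^{\,\widetilde X}_j/\widehat p^{\,X}_j=1+O(\log T/T)$. By Lemma 5(i), the weight (3) of a candidate $z$, divided by that of $X$, is $(1+o(1))\Lambda(z)$ uniformly in $z$, where

$$\Lambda(z)=\prod_{v:\,z_v\ne X_v}\frac{\widehat f_v(z_v)}{\widehat f_v(X_v)} .$$

*Distant candidates.* For a uniformly chosen site $v$, the difference

$$\sqrt{\widehat\eta_v(j)/\widehat\eta_v(X_v)}-\sqrt{\eta_v(j)/\eta_v(X_v)}$$

tends to zero in probability by Lemma 5(iii). It is bounded in $L^2$ by Lemma 5(ii), so it tends to zero in $L^1$. With the ergodic theorem, for $i\ne j$ we get

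$$\frac1{|U_{m,i}|}\sum_{v\in U_{m,i}}\sqrt{\widehat f_v(j)/\widehat f_v(i)}\ \longrightarrow\ \int\sqrt{f(i)f(j)}\,d\nu$$

in probability. The limit is the Hellinger affinity of $\nu_i$ and $\nu_j$, which is less than 1 by Assumption 2.

Choose $h<1$ larger than all these limits. When all the averages are at most $h$, independent draws give $\sqrt{\Lambda(z)}$ a conditional mean of at most $h^{d(z,X)}$. Now use $\min(1,\sum\Lambda)\le\sum\sqrt\Lambda$ and Lemma 2(ii). This yields

$$\limsup_T\mathbb P\{m^*=m,\ d(\widehat X,X)>r\}\le\delta_r:=(N+1)!\sum_{k>r}(mk+1)^mh^k .\tag{7}$$

Here $\delta_r\to0$ as $r\to\infty$. Since $m^*$ is finite, $d(\widehat X,X)$ is bounded in probability. It follows that, w.h.p., $\widehat X$ uses exactly $N+1$ symbols and our renaming is the one that defines $\widehat X^\circ$.

*Nearby candidates.* The set $D_r$ has boundedly many sites, each uniform in some $U_{m,j}$. At these sites, $\widehat f_v-f_v\to0$ in probability by Lemma 5(iii), and $f_v(X_v)$ is bounded away from zero in probability. On the ball of radius $r$, the normalized weights of $\widehat X$ and of $Y_r$ thus differ by $o_{\mathbb P}(1)$. With (7), we can couple them so that

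$$\limsup_T\mathbb P\{m^*=m,\ \widehat X\ne Y_r\}\le\delta_r .\tag{8}$$

*Conclusion.* The rules depend on the observations in $V_m$. Given $X|_{V_m}=\xi$, these observations have law $\bigotimes_{v\in V_m}\pi_{\xi_v}$, independently of all other symbols and observations. For each of their values with $m^*=m$, apply Lemma 7 to the function $F(x)\mathbf 1\{x|_{V_m}=\xi\}$, and recall that $Y_r=X$ on $V_m$. Integrating by dominated convergence and summing over $\xi$, we obtain

$$\sup_{0\le F\le1}\big|\mathbb E\big[\mathbf 1\{m^*=m\}\,(F(Y_r)-F(X))\big]\big|\longrightarrow0 .$$

By (8), letting $r\to\infty$, the same holds with $\widehat X$ in place of $Y_r$. Sum over $m\le m_0$ and let $m_0\to\infty$. ■

*Proof of Theorem 2.* We build a random family for which an output with the right law would reveal which branch of the tree was taken. The data do not contain enough information for that.

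*Parameters.* Let $T_0=3$, and let $T_s$ be a multiple of $T_{s-1}$, to be chosen large. Put

$$n_s=|\mathcal L|T_s,\qquad\alpha_s=\frac{4^{-s}}{10\,n_{s-1}},\qquad k_s=\lfloor\sqrt{T_s}\rfloor,\qquad\epsilon_s=\frac{\sqrt{\log T_s}}{n_s}.$$

For $s\ge1$ we require $k_s>\max(4,k_{s-1})$ and $k_s\epsilon_s\le\alpha_s$. Note that $\alpha_s$ is fixed before $T_s$ is chosen.

*The regions.* Along a branch, the points at depth 3 or more are all distinct. Indeed, each of them receives both labels on the edges leaving its node, so it differs from the points of its ancestors. Any two points of the same node receive different labels on some edge.

Choose a branch as follows. At depth 3, take an edge that labels a point $a_0$ by $0$. At depth 4, take one that labels a point $a_1$ by $1$. At depth $k_s$, for $s\ge1$, take the child with an independent uniform index $i_s$. Let $x_{s,1},\dots,x_{s,k_s}$ be the points of that node and $y_s$ its centre. At all other depths take the first child.

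Let $\pi_j$ give mass $\epsilon_s$ to each $x_{s,i}$ that the branch labels $j$. The remaining mass, which is at least $1/2$, goes to $a_j$. Let $I_1$ be the set of atoms of $\pi_1$, and let $I_0$ be its complement. Finite paths are realized in $\mathcal C$, and $\mathcal C$ is closed under complements, so Assumption 3 holds. The observations are generated according to Assumption 1.

*The chains.* Let $\xi^l_0$ be the word $001$, viewed as a function on $\mathbf Z/3\mathbf Z$. For $s\ge1$, let $\xi^l_s:\mathbf Z/T_s\mathbf Z\to\{0,1\}$ have independent Bernoulli$(\alpha_s)$ entries. Let the $\zeta^l$ be independent and Haar distributed on the odometer $\varprojlim\mathbf Z/T_s\mathbf Z$. Set

$$X^l_t=\sum_{s\ge0}\xi^l_s(\zeta^l+t)\pmod 2 .$$

The family is indexed by the random parameter $\vartheta=(\xi,(i_s))$.

For almost every $\vartheta$, the densities of ones in the words $\xi^l_s$ are summable, so the sum is almost surely finite. Then $X^l$ is a factor of the odometer. It is therefore stationary and ergodic with zero entropy, and $X_v$ is a function of $Z_v$.

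By Markov's inequality, with positive probability the densities for $s\ge1$ and all $l$ sum to less than $1/6$. For such $\vartheta$, both symbols have positive probability and $\nu_0\perp\nu_1$. The family is then admissible.

*A test at time $T=T_s$.* Let $\mathcal G$ be the group, of order $2T^{|\mathcal L|}$, that acts on binary labellings by a cyclic time shift in each language and a possible global exchange of $0$ and $1$. Let $\mathcal R_s$ be the $\mathcal G$-orbit of the labelling $(l,t)\mapsto\sum_{s'\le s}\xi^l_{s'}(t)$ modulo 2. It depends only on $\vartheta$.

From now on probabilities are averaged over $\vartheta$. Delete the words $\xi_{s'}$ with $s'>s$, and move the mass of the points $x_{s',i}$ with $s'>s$ to the corresponding $a_j$. This changes $(X,S)$ on $V_T$ with probability at most $2n_s\sum_{s'>s}\alpha_{s'}\le4^{-s}$. In the truncated model $X\in\mathcal R_s$. We claim that in this model, if $T_s$ is large enough,

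$$\mathbb P\{[\widehat X]\in[\mathcal R_s]\}\le2^{-s}.\tag{9}$$

Condition on $\zeta$ and on all $\xi_{s'}$ and $i_{s'}$ with $s'<s$. Drop the index $s$ from $\alpha$ and $\epsilon$. The $X_v$, for $v\in V_T$, are now independent of each other and of $i_s$. Each takes either value with probability at least $\alpha$. Given $i_s$, the $S_v$ are independent.

Changing $i_s$ alters the law of $S_v$ at no more than four points. Two of them are points $x_{s,i}$, whose masses lie in $[\alpha\epsilon,\epsilon]$. The other two are $a_0$ and $a_1$, whose masses are at least $\alpha/2$ and move by at most $2\epsilon$. The Kullback–Leibler divergence per site is at most the $\chi^2$ divergence, which is at most $2\epsilon/\alpha+16\epsilon^2/\alpha\le10\epsilon/\alpha$. By Fano's inequality, any estimator finds $i_s$ with probability at most

$$\frac{10\alpha^{-1}\sqrt{\log T}+\log2}{\log k_s}.\tag{10}$$

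Consider the following estimator. If $\widehat X$ has at most two values, name them $0$ and $1$. Look in the $\mathcal G$-orbit of $\widehat X$ for a labelling that has symbol $j$ wherever $S_v=a_j$. Return an index $i$ such that this labelling differs from $y_{s,i}$ at some site with $S_v=x_{s,i}$.

If $[\widehat X]\in[\mathcal R_s]$, the orbit searched is that of $X$, and $X$ passes the check. Let $\gamma\in\mathcal G$ shift some language by $u\ne0$. There are at least $T/3$ disjoint pairs $\{t,t+u\}$ modulo $T$. Independently for each pair, with probability at least $\alpha/2$, we have $(\gamma X)_t\ne X_t$ and $S_t\in\{a_0,a_1\}$. In that case $\gamma X$ fails the check. If $\gamma$ only exchanges the symbols, any occurrence of $a_0$ or $a_1$ rejects $\gamma X$.

So some $\gamma X$ with $\gamma\ne\mathrm{id}$ passes with probability at most $2T^{|\mathcal L|}(1-\alpha/2)^{T/3}$. Also, the point $x_{s,i_s}$ is absent from the sample with probability at most $e^{-\alpha\sqrt{\log T}}$. Outside these two events, $[\widehat X]\in[\mathcal R_s]$ implies that the estimator returns $i_s$. These two bounds and (10) tend to zero as $T\to\infty$ with $\alpha$ fixed. This proves (9).

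Let $t_s(\vartheta)$ be the value of $d_{TV}([\widehat X],[X])$ at time $T_s$ for the untruncated family. Testing membership of $[\mathcal R_s]$ gives

$$\mathbb E[1-t_s(\vartheta)]\le2^{-s}+2\cdot4^{-s}.$$

This is summable, so $t_s(\vartheta)\to1$ for almost every $\vartheta$. In particular this holds for some admissible family. ■

*Proof of Proposition 1.* Suppose that the intervals and their complements had an infinite star tree. As above, follow edges at depths 3 and 4 that force $a_0\notin C$ and $a_1\in C$. Give $[0,1]$ its cyclic order. On each of the two arcs from $a_0$ to $a_1$, the indicator of any such $C$ is nondecreasing.

Three of the five points at the next node lie on the same arc. The three corresponding edges give three nondecreasing words of length three, at mutual distance two. The words $000$, $001$, $011$, $111$ contain no such triple.

For half-planes, let $O$ be a nonempty bounded open set of parameters $(a,b)$ of lines $y=ax+b$. Fix $(a,b)\in O$, and take $k$ points with distinct small abscissas on the parabola $y=ax+b+x^2$. The tangent at the $i$-th point, raised slightly, has its parameters in $O$. It passes strictly above that point and strictly below the others. The same is true on an open set of parameters $O_i$ whose closure lies in $O$.

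This defines a node with centre $(1,\dots,1)$ for the upper half-planes. Repeat the construction inside each $O_i$ with $k+1$ points. Along any branch the closures are nested compact sets, so they have a common point. ■

*Proof of Corollary 1.* Apply Theorem 1 and Proposition 1, and number the decoded classes by increasing mean sonority. These means converge in probability to the numbers $\int x\,d\pi_j$, which increase strictly with $j$. So this numbering equals $\widehat X^\circ$ w.h.p. ■

*Proof of Proposition 2.* Let $b_l=(2/3,1/3)$ and $b_{l'}=(1/3,2/3)$, viewed as laws on $\{0,1\}$.

(a) Take i.i.d. symbols with these laws, and take $\pi_0$ and $\pi_1$ uniform on $[0,c[$ and $[c,1]$. Let $\mathrm{err}_T(c)=\mathbb P\{\widehat X\ne X\}$.

For $c\in[1/3,2/3]$ and large $T$, consider the event that exactly one observation falls in $[c,c+1/T[$. Its probability is bounded below. On this event, the likelihood ratio between the cut-points $c$ and $c+1/T$ is bounded above and below, and the two true labellings differ. Hence $\mathrm{err}_T(c)+\mathrm{err}_T(c+1/T)\ge\delta$ for an absolute constant $\delta>0$. Integrating over $c$ and using dominated convergence, we see that $\mathrm{err}_T(c)$ cannot tend to zero for every $c$.

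(b) For $y\in\{0,1\}^{\mathbf N}$, put $x_1=1/2$ and $x_{s+1}=x_s+(1-2y_s)4^{-s}$. Take the cut-point $c=\lim x_s\in[1/6,5/6]$. Then $x_s\in I_{y_s}$, and $x_s$ depends only on $y_1,\dots,y_{s-1}$. Let $a_0=0$ and $a_1=9/10$. Let the integers $L_s$ increase sufficiently fast, with $\sum_s1/L_s\le1/3$, and put $T_s=L_s^2$.

Let $S^l$ be the stationary concatenation of i.i.d. blocks, drawn with probabilities proportional to the following weights. The single value $a_j$ has weight $b_l(j)$. The block of *level* $s$, made of $L_s$ copies of $x_s$, has weight $b_l(y_s)/T_s$. Define $S^{l'}$ likewise and independently.

These renewal processes are ergodic. Their marginal masses at $a_j$ and $x_s$ are proportional to $b_l(j)$ and $b_l(y_s)/L_s$. So (1) holds, and $p^l(1)\ne p^{l'}(1)$.

In each language, the sample of length $T_s$ is determined by the initial block, the position in it, and the next $T_s$ blocks. Condition on the initial block having no level $s$ or higher, and on the others having no level above $s$. This changes the law by $o(1)$ as $s\to\infty$, uniformly in $y$.

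For fixed $y_1,\dots,y_{s-1}$, we obtain two laws $P_0$ and $P_1$, according to the value of $y_s$. Let $K$ be the number of level $s$ blocks in the two languages. Comparing the weights and their normalizations gives $dP_1/dP_0\le e\,2^K$. Under either law, $K$ has mean at most $4/3$.

Consider the event that a labelling contains $L_s$ consecutive ones. Under $P_1$, a block of level $s$ occurs among the first $T_s/2$ blocks with probability at least $1-e^{-1/8}-o(1)$, and w.h.p. these blocks fit in the sample. So $X$ has this property with probability at least $1/10$ for large $s$. Under $P_0$, the property requires about $L_s/L_{s-1}$ consecutive blocks different from $a_0$. Each block equals $a_0$ with probability at least $1/4$, so this has probability $o(1)$.

Suppose that $d_{TV}(\widehat X,X)\le\delta$ under both laws. Applying the likelihood ratio bound to the same event for $\widehat X$ gives

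$$\frac1{10}-\delta\le P_1\{K\ge40\}+e\,2^{40}(\delta+o(1))\le\frac1{30}+e\,2^{40}(\delta+o(1)).$$

This is false for a small absolute constant $\delta$ and all large $s$. Choose the $y_s$ successively so that, for all large $s$, the distance exceeds $\delta$ under $P_{y_s}$. The resulting family has $\limsup_Td_{TV}(\widehat X,X)\ge\delta$. ■

## REFERENCES

BESAG J., "Statistical analysis of non-lattice data", *The Statistician* 24, 1975, p. 179-195.

BLAU Y., MICHAELI T., "The perception-distortion tradeoff", *IEEE Conference on Computer Vision and Pattern Recognition*, 2018.

BLUM A., MITCHELL T., "Combining labeled and unlabeled data with co-training", *Conference on Computational Learning Theory*, 1998.

BOUSQUET O., HANNEKE S., MORAN S., VAN HANDEL R., YEHUDAYOFF A., "A theory of universal learning", *ACM Symposium on Theory of Computing*, 2021. [Full version: arXiv:2011.04483].

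BÜHLMANN P., "Dynamic adaptive partitioning for nonlinear time series", *Biometrika* 86, 1999, p. 555-571.

CASSANDRO M., COLLET P., DUARTE D., GALVES A., GARCIA J., "A stochastic model for the speech sonority", *Mathématiques et sciences humaines* 180, 2007, p. 43-55.

DÜMBGEN L., "The asymptotic behavior of some nonparametric change-point estimators", *Annals of Statistics* 19, 1991, p. 1471-1495.

GALVES A., GARCIA J., DUARTE D., GALVES C., "Sonority as a basis for rhythmic class discrimination", *Speech Prosody*, Aix-en-Provence, 2002.

GASSIAT E., KADDOURI I., NAULET Z., "Clustering risk in non-parametric hidden Markov and i.i.d. models", 2023. [arXiv:2309.12238].

HANNEKE S., KARBASI A., MORAN S., VELEGKAS G., "Universal rates for active learning", *Advances in Neural Information Processing Systems*, 2024.

HANNEKE S., MORAN S., "A theory of universal agnostic learning", 2026. [arXiv:2601.20961].

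HANNEKE S., YANG L., "Minimax analysis of active learning", *Journal of Machine Learning Research* 16, 2015, p. 3487-3602.

HOEFFDING W., "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association* 58, 1963, p. 13-30.

LEHÉRICY L., "Consistent order estimation for nonparametric hidden Markov models", *Bernoulli* 25, 2019. [arXiv:1606.00622].

MASSART P., NÉDÉLEC É., "Risk bounds for statistical learning", *Annals of Statistics* 34, 2006, p. 2326-2366.

NOBRE J., "Identificação de classes rítmicas de língua: modelagem de cadeias categorizadas da sonoridade usando árvores probabilísticas", *Revista Colombiana de Estadística* 31, 2008, p. 229-240.

RAMUS F., NESPOR M., MEHLER J., "Correlates of linguistic rhythm in the speech signal", *Cognition* 73, 1999, p. 265-292.

RYABKO D., *Asymptotic nonparametric statistical analysis of stationary time series*, Springer, 2019. [arXiv:1904.00173].

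SANDERS J., PROUTIÈRE A., YUN S.-Y., "Clustering in block Markov chains", *Annals of Statistics* 48, 2020. [arXiv:1712.09232].

VAN VUREN T., CRONK T., SANDERS J., "Estimating the number of clusters of a block Markov chain", 2024. [arXiv:2407.18287].

WEISSMAN T., ORDENTLICH E., SEROUSSI G., VERDÚ S., WEINBERGER M., "Universal discrete denoising: known channel", *IEEE Transactions on Information Theory* 51, 2005, p. 5-28.
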